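# Noisy Feedback for Input-Constrained Erasure Channels: A Sharp Threshold at Low Erasure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless feedback increases the capacity of the binary erasure channel whose input contains no consecutive ones. We ask what remains of this gain when the feedback crosses a discrete memoryless return channel, over which the receiver may code arbitrarily. We consider finite-type constraints that are preserved when any symbol is replaced by a fixed safe symbol, such as the $(d,\infty)$- and $(0,k)$-RLL constraints. For every return channel with positive transition probabilities, however reliable, and all sufficiently small erasure probabilities, the capacity is exactly the capacity without feedback. For the $(1,\infty)$-RLL constraint we locate the threshold among all return channels. Let $\beta$ be the largest probability with which one return input produces an output that another cannot produce. At small erasure probabilities, feedback is useless if $\beta<\beta^*$ and increases capacity if $\beta>\beta^*$, where $\beta^*\approx0.7729$ solves $H_b(\beta^*)=\beta^*$. Above the threshold, we give the first-order gain in closed form. We also show that, at small erasure probabilities, even noiseless feedback is useless when two receivers with independent erasures must decode the same message. The proofs rest on a locality theorem for the capacity-achieving input that is uniform in the block length.

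## I. Introduction

Shannon proved that feedback does not increase the capacity of a memoryless channel, and he suggested that the same holds whenever the transmitter can compute the channel state [1]. Input-constrained channels are the simplest test of this suggestion. Sabag, Permuter and Kashyap [2] studied the binary erasure channel (BEC) under the $(1,\infty)$-runlength limited (RLL) constraint, which forbids consecutive ones. They found its feedback capacity to be

$$C^{\mathrm{fb}}_\epsilon=\max_{0\le p\le 1/2}\frac{H_b(p)}{p+\frac1{1-\epsilon}},\tag{1}$$

and proposed weakening the feedback, by delaying it, as a route to the unknown capacity without feedback.

Later work showed that (1) can strictly exceed the capacity without feedback [3], [4]. The feedback capacity is also known for the $(0,k)$-RLL constraint [5], and bounds are available for delayed feedback [6]. Without feedback, the capacity is known to first order in $\epsilon$ [3], with second-order bounds in [7].

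These feedback results assume that the feedback arrives without error. For noisy feedback, Li and Elia [8] gave a multi-letter characterization and bounds. They identified the loss that occurs when feedback noise enters the channel input. Whether this loss cancels the benefit of feedback is a separate question. One might expect that it does not, since a receiver that codes over a good return channel can report every erasure with high reliability after a short delay.

We show that, when erasures are rare, the benefit is cancelled completely. The reason is a comparison of two quantities. An encoder that reacts to an erasure $r$ steps later gains an amount that decays rapidly with $r$. Unless the receiver knows what the encoder heard, the reaction also makes the input uncertain given the message and the past outputs. Coding on the return channel reduces this uncertainty with $r$, but too slowly. For the $(1,\infty)$-RLL constraint, only an immediate reaction to an output that proves an erasure can pay for itself, and this gives a sharp threshold.

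The closest earlier result that we know is that of Xu, Chen, Weissman and Zhang [9]. For binary-input memoryless channels with the state known at the decoder, they showed that sufficiently noisy causal state information at the encoder is useless. Here the constraint creates memory, the return channel may be arbitrarily reliable, and the receiver may code over it. A different mechanism makes noiseless feedback useless for some nearly memoryless channels [10].

The main difficulty is that an exact result requires comparison with the true optimal input, which is not known explicitly. We prove that its dependence on distant symbols decays exponentially, uniformly in the block length. The proof borrows a spectral gap inequality from the theory of quantum spin chains [11].

Section II defines the problem and Section III states the results. Section IV compares the gain and the cost of feedback. Section V treats the $(1,\infty)$-RLL constraint above the threshold. Section VI proves the locality theorem, and Section VII concludes.

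## II. Notation and Problem Definition

Logarithms are to base $2$. We write $\bar\alpha=1-\alpha$, $H_b$ for binary entropy, $D(\cdot\|\cdot)$ for binary divergence, and $\phi=(1+\sqrt5)/2$. Intervals of positions are intervals of integers, and $x_S$ is the restriction of a word $x$ to a set $S$.

Let $\mathcal X$ be a finite alphabet containing $0$. A *hereditary constraint* of memory $m\ge1$ is a nonempty set of allowed words of length $m+1$ that is closed under replacing a symbol by $0$. The set $\mathcal A_n$ consists of the words $x\in\mathcal X^n$ for which every window of length $m+1$ in $0^mx0^m$ is allowed. Examples are the $(d,\infty)$-RLL constraints, upper bounds on the weight in a sliding window and, after exchanging $0$ and $1$, the $(0,k)$-RLL constraints.

The erasure indicators $\theta_t$ are i.i.d. $\mathrm{Ber}(\epsilon)$, with $0<\epsilon\le\frac12$. The output is $Y_t={?}$ if $\theta_t=1$ and $Y_t=X_t$ otherwise. The set of unerased positions is $S$. The *return channel* is a memoryless channel $V(z|u)$ with finite alphabets, whose noise is independent of the message and of the erasures.

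**Definition 1.** A code of length $n$ with return channel $V$ has a uniform message $M$ and operates as follows. At time $t$, the encoder sends $X_t$, a function of $(M,Z^{t-1})$. The receiver then sends $U_t$, a function of $Y^t$, and the encoder observes $Z_t\sim V(\cdot|U_t)$. We require $X^n\in\mathcal A_n$ almost surely. The message is decoded from $Y^n$.

Let $C^V_\epsilon$ be the supremum of rates achievable with vanishing average error probability, and let $C_\epsilon$ be the capacity without feedback. Clearly $C_\epsilon\le C_\epsilon^V$. A fixed number of return symbols per forward symbol is covered by taking $V$ to be a product channel.

Let $\kappa$ be the smallest positive entry of $V$, and define

$$\beta=\beta(V)=\max_{u,u'}\ \sum_{z:\,V(z|u)=0}V(z|u').$$

Thus $\beta=0$ when all entries of $V$ are positive, $\beta=1-\eta$ for a BEC with erasure probability $\eta$, and $\beta=1$ for a noiseless link.

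Without feedback, $I(X^n;Y^n)=\sum_{S}\bar\epsilon^{|S|}\epsilon^{n-|S|}H(X_S)$. Let $I_n$ be its maximum over distributions on $\mathcal A_n$, and let $P$ be the maximizer. The term $\bar\epsilon^{\,n}H(X^n)$ is strictly concave and has infinite inward slope at the boundary. Hence $P$ is unique, has full support, and is continuous in $\epsilon\in[0,\frac12]$. The first-order condition is

$$\mathbb E_S[-\log P(x_S)]=I_n\qquad\text{for every }x\in\mathcal A_n.\tag{2}$$

Blocks separated by $m$ zeros form a memoryless channel, so $I_n\le(n+m)C_\epsilon$. By Fano's inequality, to prove $C_\epsilon^V=C_\epsilon$ it suffices to show that every code satisfies $I(M;Y^n)\le I_n$.

For $y\in(\mathcal X\cup\{?\})^n$, let $P(y_I)$ be the probability that $X^n\sim P$ agrees with $y$ at the unerased positions of $I$. We call $y_I$ *admissible* if $P(y_I)>0$. Equivalently, filling all other positions with zeros gives a word of $\mathcal A_n$. If the restrictions of $y$ to a prefix and to a suffix that overlap in at least $m$ positions are admissible, then so is $y$.

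## III. Main Results

**Theorem 1.** *For every hereditary constraint there is $\beta_0>0$ with the following property. If $\beta(V)<\beta_0$, and in particular if all entries of $V$ are positive, then there is $\epsilon_0>0$, depending on the constraint and on $V$, such that*

$$C^V_\epsilon=C_\epsilon\qquad\text{for all }\epsilon\le\epsilon_0 .$$

For the channel of [2], the threshold can be found exactly. Let $\beta^*\approx0.7729$ be the positive root of $H_b(\beta)=\beta$.

**Theorem 2.** *Consider the $(1,\infty)$-RLL constraint and any fixed return channel $V$.*

*(a) If $\beta<\beta^*$, then $C^V_\epsilon=C_\epsilon$ for all sufficiently small $\epsilon$.*

*(b) If $\beta\ge\beta^*$, then, as $\epsilon\to0$,*

$$C^V_\epsilon=C_\epsilon+\epsilon\,\frac{\phi}{\sqrt5}\,D\!\left(\frac1{1+2\phi}\,\Big\|\,\frac1{1+2^{H_b(\beta)/\beta}\phi}\right)+O(\epsilon^2).\tag{3}$$

*The coefficient of $\epsilon$ in (3) is positive exactly when $\beta>\beta^*$.*

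For example, a binary symmetric return channel with crossover probability $10^{-9}$ is useless for small $\epsilon$. An erasure return channel helps if it loses $22\%$ of its symbols, and is useless if it loses $23\%$. At $\beta=1$ the coefficient in (3) is about $0.0504$, in agreement with (1) and the expansion in [3].

Some restriction on $\epsilon$ is necessary. Fix $\epsilon$ with $C^{\mathrm{fb}}_\epsilon>C_\epsilon$, and take a code that feeds back the erasure indicators noiselessly and has $I(M;Y^n)>(n+1)C_\epsilon$. By continuity, this inequality persists over a sufficiently good binary symmetric return channel. For that channel, the gain vanishes on an interval of erasure probabilities and is positive at $\epsilon$.

The next theorem concerns two other ways of weakening feedback.

**Theorem 3.** *Fix a hereditary constraint and $\delta\in(0,1)$. The following hold for all sufficiently small $\epsilon$.*

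*(a) Suppose that two receivers observe the input through independent erasure channels with parameter $\epsilon$, and both must decode the message. With noiseless feedback from both, the capacity is $C_\epsilon$.*

*(b) With one receiver and noiseless feedback of any delay $\nu>m$, so that $X_t$ depends on $(M,Y^{t-\nu})$, the capacity is at most $C_\epsilon+\epsilon\delta^\nu$.*

The exact results follow from a property of $P$. For $x\in\mathcal A_n$ and $S_-\subseteq[1,s-1]$, define

$$G_s(x,S_-)=\mathbb E\big[-\log P(x_s\mid x_{S_-\cup S_+})\big],$$

where $S_+$ contains each position of $[s+1,n]$ independently with probability $\bar\epsilon$.

**Theorem 4 (Locality).** *For every hereditary constraint and $\delta\in(0,1)$, there is $\epsilon_0>0$ such that the following hold for all $\epsilon\le\epsilon_0$ and all $n$.*

*(i) If $x'$ is obtained from $x\in\mathcal A_n$ by setting one symbol to $0$, then $|\log P(x)-\log P(x')|\le\delta$.*

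*(ii) If $r>m$ and $x,x'\in\mathcal A_n$ agree on $[1,s+r-1]$, then $|G_s(x,S_-)-G_s(x',S_-)|\le\delta^r$ for every $S_-$.*

We also use an elementary consequence of (i), proved in Appendix A.

**Lemma 1.** *Suppose that (i) holds for some $\delta>0$. Let $y$ be admissible with $y_u={?}$. Then $P(X_u=0|y)\ge2^{-\delta}/|\mathcal X|$, and every nonzero probability $P(X_u=a|y)$ is at least*

$$c(\delta)=2^{-(2m+2)\delta}|\mathcal X|^{-(2m+1)}.$$

## IV. The Gain and the Cost of Feedback

This section assumes Theorem 4, which is proved independently in Section VI.

### A. A general upper bound

For a given code, write $G_s=G_s(X^n,S\cap[1,s-1])$ and define

$$\Delta_s=\mathbb E[G_s|\theta_s=0]-\mathbb E[G_s|\theta_s=1],\qquad h_t=H(X_t|M,Y^{t-1}),$$

with $h_t=0$ for $t>n$. The first quantity measures the gain from reacting to $\theta_s$. The second is the cost of feedback noise identified in [8].

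**Lemma 2.** *In each setting of Theorems 1–3, and for each receiver,*

$$I(M;Y^n)\le I_n+\bar\epsilon\sum_{s=1}^n(\epsilon\Delta_s-h_s).$$

*Proof.* We have

$$I(M;Y^n)\overset{(a)}=H(Y^n|S)-\bar\epsilon\sum_th_t\overset{(b)}\le\mathbb E[-\log P(X_S)]-\bar\epsilon\sum_th_t.$$

Step (a) uses $H(Y^n)=nH_b(\epsilon)+H(Y^n|S)$ and $H(Y_t|M,Y^{t-1})=H_b(\epsilon)+\bar\epsilon h_t$. Step (b) bounds entropy by cross-entropy, as in dual capacity bounds [4].

We now replace the erasures one at a time by independent copies. Let $S'$ be a copy of $S$ that is independent of everything else, and put $S^s=(S\cap[1,s])\cup(S'\cap[s+1,n])$. By (2), $\mathbb E[-\log P(X_{S^0})]=I_n$. The sets $S^s$ and $S^{s-1}$ can differ only at $s$, so averaging over $S'$ gives

$$\mathbb E[-\log P(X_{S^s})]-\mathbb E[-\log P(X_{S^{s-1}})]=\mathbb E[(\epsilon-\theta_s)G_s]=\epsilon\bar\epsilon\Delta_s .$$

Summing over $s$ proves the lemma. ∎

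Suppose that $x,x'\in\mathcal A_n$ first differ at $s+r$, with $r\ge1$. Theorem 4 and Lemma 1 give

$$|G_s(x,S_-)-G_s(x',S_-)|\le\Gamma_r\triangleq\begin{cases}\Gamma,&r\le m,\\ \delta^r,&r>m,\end{cases}\tag{4}$$

with $\Gamma=-\log c(\delta)$. For the $(1,\infty)$-RLL constraint we may take $\Gamma=1+\delta$. Indeed, a first difference at $s+1$ forces $x_s=0$, and then both values of $G_s$ lie in $[0,1+\delta]$.

### B. Proof of Theorems 1 and 2(a)

For Theorem 1, choose $\lambda\in(0,1)$ with $H_b(\lambda)/\lambda>m(2m+1)\log|\mathcal X|$, and set $\beta_0=\lambda/m$. For Theorem 2(a), where $m=1$, choose $\lambda\in(\beta,\beta^*)$, so that $H_b(\lambda)/\lambda>1$. In both cases $m\beta\le\lambda$, and we can fix $\delta$ so small that

$$\frac{m\Gamma\lambda}{H_b(\lambda)}+\sum_{r>m}\Big(\frac\delta\kappa\Big)^r\le1.\tag{5}$$

**A reference input.** Fix $s$, and condition on $\mathcal F=(M,Z^{s-1},(\theta_t)_{t\ne s})$, which is independent of $\theta_s$. Call a string $z_s^t$ *$e$-possible* if it has positive probability given $\mathcal F$ and $\theta_s=e$. That probability is then at least $\kappa^{t-s+1}$. The input is determined by $\mathcal F$ and the string, whatever the value of $e$.

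Suppose that a string is both $0$-possible and $1$-possible. The two laws of its next symbol are rows of $V$. Under either law, the extended string therefore remains possible for both values with probability at least $1-\beta>0$.

Consequently, we can choose, as a function of $\mathcal F$, a string of full length that is possible for both values. Let $X^*\in\mathcal A_n$ be the input it produces. Let $T>s$ be the first time at which the actual input differs from $X^*$, with $T=\infty$ if there is none, and put

$$q_e=\Pr(T\le s+m\mid\mathcal F,\theta_s=e).$$

The variable $G_s(X^*,S\cap[1,s-1])$ is independent of $\theta_s$, so subtracting it from $G_s$ does not change $\Delta_s$. By (4) and $\epsilon\le\bar\epsilon$,

$$\epsilon\Delta_s\le\epsilon\,\Gamma\,\mathbb E[q_0+q_1]+\sum_{r>m}\delta^r\Pr(T=s+r).\tag{6}$$

To bound these terms, note that $(\mathcal F,\theta_s,X^{t-1})$ determines $(M,Y^{t-1})$. Hence

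$$h_t\ge H(X_t|\mathcal F,\theta_s,X^{t-1}).\tag{7}$$

**Late reactions.** Let $t=s+r$. On $\{T\ge t\}$, let $q$ be the conditional probability of $T=t$ given $(\mathcal F,\theta_s,X^{t-1})$. The first $r$ symbols of the reference string have probability at least $\kappa^r$, so $1-q\ge\kappa^r$. Since $H_b(q)\ge q(1-q)$, inequality (7) gives

$$\Pr(T=s+r)\le\kappa^{-r}h_{s+r}.\tag{8}$$

**Early reactions.** For small $\epsilon$, we claim that

$$\epsilon\,\frac{H_b(\lambda)}\lambda\,(q_0+q_1)\le\bar\epsilon H_b(q_0)+\epsilon H_b(q_1).\tag{9}$$

If $q_0=0$, an early deviation requires a string of length at most $m$ that is not $0$-possible. Thus $q_1\le m\beta\le\lambda$, and (9) follows from the concavity of $H_b$. If $q_0>0$, then $\kappa^m\le q_0\le1-\kappa^m$. The right side of (9) is then at least $\kappa^{2m}/2$, while the left side is $O(\epsilon)$.

By (7) and the chain rule, the expectation of the right side of (9) is at most $h_{s+1}+\dots+h_{s+m}$.

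Substitute (8) and (9) into (6), sum over $s$, and apply (5). The result is $\epsilon\sum_s\Delta_s\le\sum_th_t$. Lemma 2 now gives $I(M;Y^n)\le I_n$. ∎

### C. Proof of Theorem 3

For (a), a code without feedback serves both receivers, so $C_\epsilon$ is achievable. For the converse, let superscripts denote the receiver. Fix $s$, and let $\mathcal F$ consist of $M$ and all erasure indicators other than $\theta_s^{(1)}$. The two values of $\theta^{(1)}_s$ produce two inputs. Their first time of disagreement, $T_s$, is a function of $\mathcal F$. By (4),

$$\Delta^{(1)}_s\le\sum_{r\ge1}\Gamma_r\Pr(T_s=s+r).\tag{10}$$

On $\{T_s=t\}$, the prefix $X^{t-1}$ does not depend on $\theta_s^{(1)}$, whereas $X_t$ reveals it. Therefore

$$h^{(2)}_t\ge H(X_t|\mathcal F,X^{t-1})\ge H_b(\epsilon)\Pr(T_s=t).$$

For small $\epsilon$ we have $\epsilon\sum_r\Gamma_r\le H_b(\epsilon)$, and hence $\epsilon\sum_s\Delta_s^{(1)}\le\sum_th_t^{(2)}$. The same holds with the receivers exchanged. Adding the two bounds of Lemma 2 shows that the two mutual informations sum to at most $2I_n$. Fano's inequality completes (a).

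For (b), the bound (10) holds with one receiver, and $T_s\ge s+\nu$. Thus $\Delta_s\le\delta^\nu$, and Lemma 2 applies. ∎

## V. The $(1,\infty)$-RLL Constraint Above the Threshold

We prove Theorem 2(b). The maximum-entropy chain has transition probabilities $p(1|0)=p\triangleq\phi^{-2}$ and $p(1|1)=0$. Its stationary probability of $0$ is $\pi=1/(1+p)=\phi/\sqrt5$, and $\pi H_b(p)=\log\phi$. Put

$$\sigma=\frac{H_b(\beta)}\beta\in[0,1],\qquad\alpha_0=\bar pp=\frac1{1+2\phi},\qquad\alpha=\frac1{1+2^\sigma\phi}\in[\alpha_0,p].$$

Li and Han [3, Theorem 3.1] proved that

$$C_\epsilon=\log\phi+\epsilon\big[\pi H_b(\alpha_0)+\bar\pi H_b(p)-2\log\phi\big]+O(\epsilon^2).$$

It therefore suffices to prove

$$C_\epsilon^V=\bar\epsilon(\log\phi+\epsilon\zeta)+O(\epsilon^2),\tag{11}$$

where $\zeta=\pi H_b(\alpha_0)+\pi D(\alpha_0\|\alpha)+\bar\pi H_b(p)-\log\phi$. Both directions use the chain rule in the form

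$$I(M;Y^n)=\bar\epsilon\sum_t\big[H(X_t|Y^{t-1})-h_t\big].\tag{12}$$

### A. Upper bound

Define a kernel by $\hat p(1|0)=\alpha$ and $\hat p(1|1)=p$. On allowed triples, let

$$\xi(a,b,c)=\log\frac{p(c|b)}{\hat p(c|a)}.$$

Its mean under the maximum-entropy chain is $\zeta$. Moreover, $\xi(a,0,1)-\xi(a,0,0)$ equals $\sigma$ for $a=0$ and vanishes for $a=1$.

Consider the matrix on allowed pairs with entry $2^{\epsilon\xi(a,b,c)}$ from $(a,b)$ to $(b,c)$. Let $\Lambda$ be its Perron eigenvalue and $v$ a positive right eigenvector. The identity

$$-\log p_\epsilon(c|a,b)+\epsilon\xi(a,b,c)=\log\Lambda+\log v(a,b)-\log v(b,c)\tag{13}$$

defines a stochastic kernel $p_\epsilon$. Perturbation of a simple eigenvalue gives $\log\Lambda=\log\phi+\epsilon\zeta+O(\epsilon^2)$ and $\log p_\epsilon(c|a,b)=\log p(c|b)+O(\epsilon)$.

Predict $X_t$ from the last two outputs. Use $p_\epsilon$ if neither is erased, $p(\cdot|X_{t-1})$ if only $Y_{t-2}$ is erased, $\hat p(\cdot|X_{t-2})$ if only $Y_{t-1}$ is erased, and the uniform law otherwise. With $\xi_t=\xi(X_{t-2},X_{t-1},X_t)$, the cross-entropy bound gives

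$$H(X_t|Y^{t-1})\le\mathbb E\big[-\log p_\epsilon(X_t|X_{t-2},X_{t-1})+\epsilon\xi_t\big]+\mathbb E[(\theta_{t-1}-\epsilon)\xi_t]+O(\epsilon^2).$$

Take $\mathcal F$ as in Section IV-B with $s=t-1$, and now let $q_e=\Pr(X_t=1|\mathcal F,\theta_{t-1}=e)$. For small $\epsilon$,

$$\mathbb E[(\theta_{t-1}-\epsilon)\xi_t]\le\epsilon\sigma\,\mathbb E[(q_1-q_0)^+]\overset{(a)}\le\mathbb E[\bar\epsilon H_b(q_0)+\epsilon H_b(q_1)]\le h_t .$$

Step (a) is trivial if $q_0=1$. If $q_0=0$, it follows from $q_1\le\beta$. Otherwise it follows from $H_b(q_0)\ge\kappa^2$. Substituting into (12) and telescoping (13) proves the upper bound in (11).

### B. Coding scheme

Let $u,u'$ attain $\beta(V)$, and put $\mathcal B=\{z:V(z|u)=0\}$. The receiver sends $u'$ after an erasure and $u$ otherwise. An output in $\mathcal B$ thus proves that an erasure occurred.

Let $A_t\sim\mathrm{Ber}(p)$ and $B_t\sim\mathrm{Ber}(a)$ be mutually independent, where

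$$a=\frac{\alpha-\alpha_0}{\beta\bar p^2}\le\frac{\phi^{-2}}\beta<1.$$

With $X_0=X_{-1}=0$ and no feedback before time $1$, the encoder proceeds as follows.

1. If $X_{t-1}=1$, it sends $0$.
2. If $X_{t-2}=X_{t-1}=0$, $B_t=1$ and $Z_{t-1}\in\mathcal B$, it sends $1$.
3. Otherwise it sends $A_t$.

Blocks of length $n$, separated by a zero, form a memoryless channel with input $(A^n,B^n)$. Hence $I(A^n,B^n;Y^n)/(n+1)$ is achievable.

**Rate analysis.** We evaluate (12) with $(A^n,B^n)$ in place of $M$. Put $\pi_t=\Pr(X_t=0)$.

If $Y_{t-1}$ is unerased, then $X_t$ has law $p(\cdot|X_{t-1})$ and is determined by $A_t$ and $Y_{t-1}$. After the outputs $(1,?)$, the input is $A_t$. After $(0,?)$, the input is $1$ with probability $\alpha_0+\bar p^2a\beta=\alpha$. In this last case, its entropy given $(A^n,B^n)$ is $H_b(\beta)$ when $A_{t-1}=A_t=0$ and $B_t=1$, and is zero otherwise. Up to $O(\epsilon^2)$, therefore,

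$$\begin{aligned}H(X_t|Y^{t-1})&=\bar\epsilon\pi_{t-1}H_b(p)+\epsilon\big[\pi_{t-2}H_b(\alpha)+\bar\pi_{t-2}H_b(p)\big],\\ h_t&=\epsilon\pi_{t-2}(\alpha-\alpha_0)\sigma,\\ 1-\pi_t&=p\,\pi_{t-1}+\epsilon\pi_{t-2}(\alpha-\alpha_0).\end{aligned}$$

By the last line, the time average of $\pi_t$ is $\pi-\epsilon\pi^2(\alpha-\alpha_0)+O(\epsilon^2+1/n)$. As $n\to\infty$, the rate is thus

$$\bar\epsilon\Big\{\bar\epsilon\log\phi+\epsilon\pi\big[H_b(\alpha)-(\alpha-\alpha_0)(\sigma+\log\phi)\big]+\epsilon\bar\pi H_b(p)\Big\}+O(\epsilon^2).$$

Since $H_b'(\alpha)=\sigma+\log\phi$, the term in square brackets equals $H_b(\alpha_0)+D(\alpha_0\|\alpha)$. This proves (11). ∎

## VI. Locality of the Capacity-Achieving Input

We prove Theorem 4 by continuity in $\epsilon$. We assume a decay bound and show that optimality of $P$ improves it.

### A. Measuring dependence across a window

In this section, $X\sim P$ is sent without feedback, $Q$ is the law of the output $Y$, and $\|\cdot\|$ is the norm of $L^2(Q)$. The letter $K$ denotes constants that depend only on the constraint, and $f\asymp g$ means $K^{-1}\le f/g\le K$.

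For $s<t$, put $r=t-s$, $L=[1,s]$, $W=[s+1,t-1]$ and $R=[t,n]$. Juxtaposition denotes union. Whenever $y_{LW}$ and $y_{WR}$ are admissible, define

$$\rho_{s,t}(y)=\frac{P(y)P(y_W)}{P(y_{LW})P(y_{WR})},\qquad\omega_{s,t}(y_W)=\max_{y_L,y_R}|\rho_{s,t}(y)-1|.$$

For $r>m$, every such $y$ is admissible, so $\rho_{s,t}>0$. Let

$$w_r=\max_s\|\omega_{s,s+r}\|\quad(r\ge1),\qquad a_r=\max_s\|1-1/\rho_{s,s+r}\|\quad(r>m),$$

both being zero for $r\ge n$. Put $c=c(1)$ and fix $0<\gamma\le c/8$. Lemmas 3–6 assume the following hypothesis, and their constants do not depend on $\gamma$.

**(H)** Statement (i) of Theorem 4 holds with $\delta=1$, and $w_r\le\gamma^r/r$ for all $r>m$.

**Lemma 3.** *For $r>m$ and $x\in\mathcal A_n$,*

$$\mathbb E[\omega_{s,t}(Y_W)|X=x]\le(\gamma/c)^r,\qquad\omega_{s,t}(x_W)\le(2\gamma/c)^r\le4^{-r}.\tag{14}$$

*For every admissible $y$ and all $j$ and $s<t$,*

$$P(y)\asymp P(y_{[1,j]})P(y_{[j+1,n]}),\qquad\rho_{s,t}(y)\asymp1.\tag{15}$$

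*In particular, $w_r\le K$ for all $r$.*

*Proof.* Lemma 1 gives $P(x_W)\ge c^r$, which proves the first bound in (14). The second follows because $W$ is free of erasures with probability at least $2^{-r}$.

By Lemma 1, specifying at most $m$ more symbols admissibly changes a probability by a bounded factor. This proves the first relation in (15) when $j+m\ge n$. Otherwise, fill the erasures of $y$ in $[j+1,j+m]$ with zeros. For the filled word, (14) gives $\rho_{j,j+m+1}\asymp1$, and the relation follows in the same way. Applying it at $j=s$ to $y$ and to $y_{LW}$ gives the second relation. Finally, $\rho_{s,t}(y)=0$ when $y$ is not admissible, so $w_r\le K$. ∎

### B. Optimality gives a quadratic recursion

Call a signed measure on outputs *realizable* if it is the image under the erasure channel of a signed measure on $\mathcal A_n$. By (2), a realizable $\mu$ of total mass zero satisfies

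$$\sum_y\mu(y)\log P(y)=0.\tag{16}$$

Let $Y_{\ne u}$ denote the outputs at all positions other than $u$. For a function $f$ of the output, put

$$d_uf=\mathbb E[f|Y_{\ne u},\theta_u=1]-\mathbb E[f|Y_{\ne u},\theta_u=0].$$

The next lemma, proved in Appendix B, shows that these local defects control the distance from realizability.

**Lemma 4.** *There is $\epsilon_1>0$, depending only on the constraint, such that the following holds for $\epsilon\le\epsilon_1$. For every $f$ there is a function $e$ such that $(f-e)Q$ is realizable and*

$$\|e\|^2\le2\epsilon\sum_u\|d_uf\|^2.$$

**Lemma 5.** *For $\epsilon\le\epsilon_1$ and $r>m$,*

$$a_r^2\le K\epsilon\sum_{j=1}^{r-1}w_j^2\,w_{r-j}^2.$$

*Proof.* Write $\rho=\rho_{s,t}$ and $f=1-1/\rho$. The signed measure

$$fQ=Q-\frac{Q_{LW}Q_{WR}}{Q_W}$$

has zero marginals on $LW$ and on $WR$.

*Step 1: the defects.* Let $z$ be admissible with $z_u={?}$, and let $z^x$ have the symbol $x$ at $u$. Then

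$$d_uf(z)=\frac1{P(z)}\sum_x\frac{P(z^x_{LW})P(z^x_{WR})}{P(z^x_W)}-\frac1{\rho(z)},$$

where the sum is over $x$ with $P(z^x_W)>0$. Terms with inadmissible $z^x$ vanish, since $|W|\ge m$.

For $u\notin W$, only one factor depends on $x$, and so $d_uf=0$. For $u\in W$, the formula becomes

$$d_uf(z)=\frac{\mathrm{Cov}(\ell_x,\ell'_x)}{\rho(z)},\qquad\ell_x=\frac{P(z_L|z^x_W)}{P(z_L|z_W)},\qquad\ell'_x=\frac{P(z_R|z_W^x)}{P(z_R|z_W)}.$$

Here $x$ has law $P(X_u=\cdot\,|z_W)$, under which $\ell_x$ and $\ell_x'$ have mean $1$.

Divide the numerator and the denominator of $\ell_x$ by $P(z_L|z_{[s+1,u-1]})$. Each becomes a value of $\rho_{s,u}$ with window $z_{[s+1,u-1]}$, and the denominator is at least $1/K$ by (15). Thus $|\ell_x-1|\le K\omega_{s,u}$. Likewise, $|\ell'_x-1|\le K\omega_{u,t}$.

By (15), the joint law of the outputs in these two windows is at most $K$ times the product of its marginals. Hence

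$$\|d_uf\|\le Kw_{u-s}\,w_{t-u}.$$

It remains to show that $\|f\|\le K\|e\|$, with $e$ from Lemma 4.

*Step 2: restoring the marginals.* Let $\nu_R$ be the output law on $R$ when the input is $X_R$ with its first $m$ symbols set to zero (all of them, if $|R|\le m$). By (H), $\nu_R\le KQ_R$. Define $J_R\mu=\mu_{LW}\otimes\nu_R$. The inserted zeros ensure that $J_R$ preserves both realizability and support on admissible words.

By (15) and the Cauchy–Schwarz inequality,

$$\sum\frac{(J_R\mu)^2}Q\le K\sum\frac{\mu_{LW}^2}{Q_{LW}}\le K\sum\frac{\mu^2}Q .$$

Define $J_L$ symmetrically, and let $J=(1-J_L)(1-J_R)$. The two factors commute, so $J\mu$ always has zero marginals on $LW$ and $WR$. Also $J(fQ)=fQ$. It follows that $fQ-J(eQ)$ is realizable and has both marginals zero.

*Step 3: optimality.* The function $\log\rho(y)$ differs from $\log P(y)$ by a function of $y_{LW}$ plus a function of $y_{WR}$. Applying (16) to $fQ-J(eQ)$ gives

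$$\mathbb E[f\log\rho]=\sum_yJ(eQ)(y)\log\rho(y)\le K\|e\|\,\|\log\rho\|.$$

Since $\rho\asymp1$, we have $f\log\rho\ge f^2/K$ and $|\log\rho|\le K|f|$. Therefore $\|f\|\le K\|e\|$. ∎

**Lemma 6.** *For $r>m$, we have $w_r\le\sum_{k\ge0}K^{k+1}a_{r+k}$.*

*Proof.* The value $\rho_{s,t}(y)$ is an average of values $\rho_{s,t}(x_L,y_W,x_R)$ with $x_L$ and $x_R$ free of erasures, the weights being $P(x_L|y_{LW})P(x_R|y_{WR})$. It therefore suffices to maximize over such words. Telescoping in both endpoints gives

$$\log\rho_{s,t}=\sum_{i\le s,\ j\ge t}\psi_{i,j},\qquad\psi_{i,j}(y)=\log\frac{P(y_{[i,j]})P(y_{[i+1,j-1]})}{P(y_{[i,j-1]})P(y_{[i+1,j]})}.$$

We have $2^{-\psi_{i,j}}=\mathbb E[1/\rho_{i,j}|Y_{[i,j]}]$, so (15) gives $\|\psi_{i,j}\|\le Ka_{j-i}$.

Put $k=j-i-r$. Given $Y_W$, each admissible erasure-free extension to $[i,j]$ has probability at least $(c/2)^{k+2}$, by Lemma 1. Hence

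$$\Big\|\max_{x_L,x_R}|\psi_{i,j}(x_L,Y_W,x_R)|\Big\|\le K^{k+1}a_{r+k}.$$

There are at most $k+1$ pairs $(i,j)$ for each $k$, and $|\rho_{s,t}-1|\le K|\log\rho_{s,t}|$. Summing and enlarging $K$ proves the lemma. ∎

### C. Proof of Theorem 4

Assume (H) and $0<\epsilon\le\epsilon_1$. We show that (i) and (ii) hold, and that both parts of (H) hold strictly, if first $\gamma$ and then $\epsilon$ are chosen small independently of $n$.

**Improved decay.** Fix one $K\ge1$ that is valid in Lemmas 3, 5 and 6, and take $\gamma\le1/(2K)$. With $B=Km\gamma^{-m}$, we have $w_j\le B\gamma^j/j$ for all $j\ge1$. Since $\sum_jj^{-2}(r-j)^{-2}\le16/r^2$, Lemmas 5 and 6 give, for $r>m$,

$$a_r\le4B^2\sqrt{K\epsilon}\,\frac{\gamma^r}r,\qquad w_r\le8KB^2\sqrt{K\epsilon}\,\frac{\gamma^r}r.$$

For small $\epsilon$, this yields $w_r\le\gamma^r/(2r)$.

**Statement (i).** Let $x'$ be $x$ with position $s$ set to zero, and put $D_S=\log P(x_S)-\log P(x'_S)$. By (2), $\mathbb E[D_S|s\in S]=0$. By Lemma 1, $|D_S|\le K$.

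Let $N=[s-m,s+m]\cap[1,n]$, and suppose that $S\supseteq N$. Removing the positions to the right of $N$ changes $D_S$ by a difference of two values of $\log\rho_{s,s+m+1}$ with an erasure-free window. The same is true, symmetrically, on the left. By (14), $|D_S-D_N|\le K\gamma$. This applies in particular to $S=[1,n]$.

Given $s\in S$, the event $S\supseteq N$ fails with probability at most $2m\epsilon$. Therefore

$$|\log P(x)-\log P(x')|=|D_{[1,n]}|\le K(\gamma+\epsilon)\le\delta<1 .$$

**Statement (ii).** Put $t=s+r$, where we may assume $t\le n$. Let $y$ show $x$ on $S_-\cup\{s\}\cup S_+$, and let $z$ be $y$ with position $s$ erased. Then

$$\frac{P(x_s|z)}{P(x_s|z_{[1,t-1]})}=\frac{\rho_{s,t}(y)}{\rho_{s,t}(z)}.$$

By (15), the logarithm of this ratio has absolute value at most $K\omega_{s,t}(y_W)$. By (14), the mean of this bound over $S_+$ is at most $K(\gamma/c)^r$, which is at most $\delta^r/2$ for small $\gamma$. The denominator on the left is the same for $x$ and $x'$. This proves (ii).

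**Removing the hypothesis.** The choices above determine $\gamma$ and $\epsilon_0$. Fix $n$. Hypothesis (H) consists of finitely many inequalities between continuous functions of $\epsilon$.

At $\epsilon=0$, the law $P$ is uniform. Under this law, $X_L$ and $X_R$ are independent given $X_W$ whenever $|W|\ge m$. Thus $w_r=0$ for $r>m$, and (H) holds strictly.

The set of $\epsilon\in[0,\epsilon_0]$ at which (H) holds is therefore nonempty and closed. It is also open, because (H) holds strictly wherever it holds. Hence it is the whole interval. ∎

## VII. Conclusions

For hereditary constraints and rare erasures, Shannon's conclusion that feedback does not increase capacity holds for every return channel with positive transition probabilities. Coding by the receiver does not change this. For the $(1,\infty)$-RLL constraint, the property of the return channel that matters is the probability with which a single use can prove that an erasure occurred.

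Several cases are not settled. We have not computed $\epsilon_0$, and at $\beta=\beta^*$ we show only that the gain is $O(\epsilon^2)$. The locality proof uses the safe symbol, so it does not cover $(d,k)$-RLL constraints with $d\ge1$ and $k<\infty$. It also remains open whether a sufficiently noisy return channel is exactly useless at every fixed erasure probability.

## Appendix A: Proof of Lemma 1

Setting position $u$ to zero maps completions of $y$ to completions of $y$. This map is at most $|\mathcal X|$-to-one, and it lowers the probability of a word by at most a factor $2^\delta$. This gives the first bound.

Repeating it shows that all erased positions in $[u-m,u+m]$ are zero with conditional probability at least $(2^{-\delta}/|\mathcal X|)^{2m+1}$. If $P(X_u=a|y)>0$, then every such completion remains in $\mathcal A_n$ when position $u$ is changed to $a$. This change lowers its probability by at most a further factor $2^\delta$. ∎

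## Appendix B: Proof of Lemma 4

**Conditional correlations are summable.** Condition $P$ on an admissible $y$. Consider two possible values of a prefix $X_{[1,u]}$, and the resulting two laws of $X_{[u+j+1,n]}$. Let $\tau(j)$ be the largest total variation distance between these laws, over all $y$, $u$ and prefixes. The function $\tau$ is nonincreasing.

For $j=m$, relation (15) shows that both laws dominate a constant multiple of the law conditioned only on $y_{[u+1,n]}$. Hence $\tau(m)\le1-c'$, where $c'>0$ depends only on the constraint. If the prefixes agree in their last $k\ge m$ positions, then (14) shows that the laws of the entire remaining sequence are within $K4^{-k}$ of each other.

Couple the two conditional laws so that they agree on $[u+j+1,u+j+k]$ with probability at least $1-\tau(j)$. Apply the two bounds above to the coupled prefixes of length $u+j+k$. This gives

$$\tau(j+k+m)\le(1-c')\tau(j)+K4^{-k}.$$

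Iterating $k$ times yields $\tau(k(k+m))\le(1-c')^k+K4^{-k}$. Thus $\sum_j\tau(j)\le K$.

Now let $u<v$ and $y_u=y_v={?}$. By Lemma 1, the conditional joint law of $(X_u,X_v)$, divided by the product of its marginals, is within $\tau(v-u-1)/c$ of $1$. The conditional correlation between any function of $X_u$ and any function of $X_v$ is therefore at most $\tau(v-u-1)/c$ in absolute value.

**Angles between subspaces.** Let $\mathcal N_u\subset L^2(Q)$ consist of the functions $(\theta_u-\epsilon)g(Y_{\ne u})$. The orthogonal projection onto $\mathcal N_u$ is

$$\Pi_uf=(\theta_u-\epsilon)\,d_uf,\qquad\text{so that}\qquad\|\Pi_uf\|^2=\epsilon\bar\epsilon\|d_uf\|^2.$$

Fix $u\ne v$, and condition on all outputs outside $\{u,v\}$. Both projections respect this conditioning. The space $\mathcal N_u$ is then the orthogonal sum of three parts:

- the multiples of $(\theta_u-\epsilon)(\theta_v-\epsilon)$, which also lie in $\mathcal N_v$;
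- the multiples of $\theta_u-\epsilon$, which are orthogonal to $\mathcal N_v$;
- the functions $(\theta_u-\epsilon)(1-\theta_v)\chi(X_v)$, where $\chi(X_v)$ has conditional mean zero.

The space $\mathcal N_v$ has the symmetric decomposition. A function in the third part has squared norm $\epsilon\bar\epsilon^2\,\mathbb E[\chi^2]$. Its inner product with $(\theta_v-\epsilon)(1-\theta_u)\chi'(X_u)$ is $\epsilon^2\bar\epsilon^2\,\mathbb E[\chi\chi']$. Outside the common part, the cosine of the angle between $\mathcal N_u$ and $\mathcal N_v$ is thus at most

$$c_{uv}=\epsilon\,\tau(|v-u|-1)/c.$$

**The spectral gap.** We follow the argument of [11]. The nonzero eigenvalues of $\Pi_u+\Pi_v$ are at least $1-c_{uv}$. Squaring this operator gives

$$\Pi_u\Pi_v+\Pi_v\Pi_u\succeq-c_{uv}(\Pi_u+\Pi_v).$$

For $\mathsf H=\sum_u\Pi_u$, summing over pairs gives

$$\mathsf H^2\succeq\Big(1-\max_u\sum_{v\ne u}c_{uv}\Big)\mathsf H\succeq(1-K\epsilon)\mathsf H.$$

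For $\epsilon\le\epsilon_1=1/(2K)$, every nonzero eigenvalue of $\mathsf H$ is therefore at least $\frac12$. Let $e$ be the projection of $f$ onto the range of $\mathsf H$. Then

$$\|e\|^2\le2\langle f,\mathsf Hf\rangle\le2\epsilon\sum_u\|d_uf\|^2.$$

Finally, $f_0=f-e$ satisfies $d_uf_0=0$ for every $u$. This means that $f_0(z)P(z)=\sum_xf_0(z^x)P(z^x)$ whenever $z_u={?}$. Filling the erasures one at a time shows that $f_0Q$ is the channel image of the signed measure $f_0P$ on $\mathcal A_n$. ∎
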